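# Minimax Rates for the Regression Function in a Sample Truncated at an Unobserved Threshold

Claude

*Autonomous unpublished manuscript*

KEY WORDS: truncated regression, sample selection, minimax rate, moment matching

## Abstract

Levy (1999) estimates a non-parametric regression function from a truncated sample by assuming a parametric error distribution and a known threshold. We ask what is possible when the threshold is not observed. We take the errors to be normal, and record a unit when a bounded index plus a second normal error is positive. The index is unrecorded and otherwise unrestricted. The regression function has Hölder smoothness $s$ on $[0,1]^k$, and the density of the regressors is bounded below. We show that uniformly consistent estimation remains possible without an exclusion restriction, but at no polynomial rate. For every $s$ and $k$ the minimax risk is
$$\exp\left\{-(1+o(1))\sqrt{\tfrac12\log n\,\log\log n}\right\}.$$
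If the correlation of the two errors is at least $c_0(\log n)^{-\gamma}$ in absolute value, where $0<c_0<1$ and $\gamma\ge0$, the risk is $n^{-s/((2+4\gamma)s+k)+o(1)}$. In particular, the usual non-parametric exponent survives when the correlation is bounded away from zero. The lower bounds continue to hold when the error distribution is fully known and the regressors of the missing units are observed.

## 1 Introduction

Let an outcome $y$ and regressors $\mathbf x\in[0,1]^k$ be related by
$$y=g(\mathbf x)+\epsilon, \tag{1.1}$$
where $g$ is unknown. Levy (1999) studies samples containing only those units whose $y$ exceeds a known constant. He assumes a parametric family for $\epsilon$, smooths $y$ on $\mathbf x$, and inverts the truncated mean to recover $g$. He gives consistency results and leaves optimal rates open.

One of Levy's motivating examples is labor supply. There the threshold is a reservation value, which differs among people and is not seen (Gronau 1974, Nelson 1977). We therefore suppose that a unit is recorded when
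$$q+v>0. \tag{1.2}$$
Here $(\epsilon,v)$ is bivariate normal, with $\operatorname{Var}\epsilon=\sigma^2$, $\operatorname{Var}v=1$ and correlation $\rho$. The index $q$ is bounded and unrecorded, and may depend on $\mathbf x$ in any way.

For example, a threshold $\alpha+\eta$ with a normal shock $\eta$ gives (1.2), with $v$ proportional to $\epsilon-\eta$ and $q$ proportional to $g(\mathbf x)-\alpha$. Levy's model with normal errors is the case $\rho=1$, $q=g(\mathbf x)/\sigma$. Heckman's (1979) selection rule is the case of a linear index.

We find how far Levy's approach extends to (1.2), for Hölder $g$ and a design density bounded below. Normality still delivers a uniformly consistent estimator, although no fixed number of conditional moments identifies $g$. The minimax risk is
$$\exp\left\{-\sqrt{\tfrac12\log n\,\log\frac{\log n}{\log\log n}}+O\left(\sqrt{\frac{\log n}{\log\log n}}\right)\right\}. \tag{1.3}$$
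This is smaller than every negative power of $\log n$ and larger than every negative power of $n$. The difficulty comes from weak selection. When $|\rho|\ge c_0(\log n)^{-\gamma}$ the rate is polynomial, and we find its exponent for every $\gamma\geq0$.

Later work on non-parametric truncated regression keeps the threshold known: see Lewbel and Linton (2002), Park et al. (2008) and Chen (2010). Work on selection with unknown errors uses exclusion restrictions (Das et al. 2003), extreme values of the index (Goh 2018), or a linear outcome equation together with selection probabilities (Honoré and Hu 2020, Pan and Zhang 2024, Kim and Lee 2025). None of these is available here. Ma et al. (2024) obtain logarithmic rates for a normal mean under a different restriction on the selection rule.

The closest results concern the singular information of normal selection and skew-normal models at $\rho=0$: see Lee and Chesher (1986), Rotnitzky et al. (2000) and Hallin and Ley (2014). Most recently, Song (2026) finds a minimax squared risk of order $n^{-2/3}$ for slopes under weak Gaussian selection. These models are finite dimensional and their rates are polynomial. To our knowledge, minimax rates with an unrestricted index have not been found before.

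Our lower bounds use moment matching and a Hermite expansion, as in Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2020). The last of these also fits a model to estimated moments, as we do. The main new step is Lemma 3, which uses Stein's (1981) identity to bound how large a shift can be concealed from the first $J$ moments.

Section 2 defines the estimator and Section 3 derives its rates. Section 4 shows that they cannot be improved, and Section 5 concludes.

## 2 A Moment-Matching Estimator

We observe $n$ independent pairs $(y_i,\mathbf x_i)$ drawn from (1.1) conditionally on (1.2). Fix $s,B,M>0$ and $c_x,\sigma_0\in(0,1]$, and assume the following.

**A1:** The partial derivatives of $g$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $B$. Those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $B$.

**A2:** In the population, $\mathbf x$ has a density on $[0,1]^k$ that is at least $c_x$.

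**A3:** $(\epsilon,v)$ is centered bivariate normal and independent of $(\mathbf x,q)$. Also $\operatorname{Var}v=1$ and $\sigma\in[\sigma_0,1]$.

**A4:** $|q|\le M$. The law of $q$ given $\mathbf x$ is otherwise arbitrary.

The bound $\sigma\le1$ is a choice of units. Let $\mathcal P(\rho_0)$ be the set of models that satisfy **A1–A4** and have $|\rho|\ge\rho_0$. Using the average absolute error, as Levy does, define
$$R_n(\rho_0)=\inf_{\hat g}\sup_{P\in\mathcal P(\rho_0)}\mathbb E\int|\hat g-g|\,d\mathbf x .$$

Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the fixed parameters of the problem. We write
$$L=\log n,\qquad \ell=\log L,\qquad \nu=\sqrt{L/\ell},\qquad \Lambda=\sqrt{L\log\nu}.$$
Thus (1.3) is $\exp\{-\Lambda+O(\nu)\}$, and $\Lambda\sim\sqrt2\,\nu\log\nu$.

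Put $b=\rho\sigma$ and $\tau^2=\sigma^2-b^2$. In the truncated sample,
$$y=g(\mathbf x)+bV+\tau Z, \tag{2.1}$$
where $Z$ is standard normal and independent of $(\mathbf x,V)$. Given that $\mathbf x$ lies in any cube, $V$ has a density
$$\phi(z)\int\frac{1(z>-q)}{\Phi(q)}\,\pi(dq) \tag{2.2}$$
for some probability $\pi$ on $[-M,M]$. Call this class of laws $\mathcal V$.

The densities in $\mathcal V$ are at most $\phi/\Phi(-M)$. Hence, uniformly over $\mathcal V$, we have $\operatorname{Var}V\ge c$ and $\mathbb E|V|^j\le(Cj)^{j/2}$ for $j\geq 1$. The density of $\mathbf x$ in the truncated sample is at least $c_x\Phi(-M)$.

The estimator depends on an integer $J$ and a width $w$, with $1/w$ an integer. Set
$$\Delta=e^{L/\ell}\,\ell^{2J}(nw^k)^{-1/2}.$$

**Algorithm for the Estimator**

- *Step 1:* Divide $[0,1]^k$ into cubes $I$ of side $w$ and center $\mathbf x_I$. On $I$ put $\mathbf u=(\mathbf x-\mathbf x_I)/w$.
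- *Step 2:* In each cube, compute the sample means $\hat\mu_{I,\alpha,j}$ of $\mathbf u^\alpha y^j$, for $0\le j\le J$ and multi-indices $|\alpha|\le sJ$. Let $\mu_{I,\alpha,j}(P)$ be the corresponding conditional means under a model $P$.
- *Step 3:* Find $P'\in\mathcal P(\rho_0)$ with $|\hat\mu_{I,\alpha,j}-\mu_{I,\alpha,j}(P')|\le2\Delta j^{j/2}$ for all $I,\alpha,j$. Here $0^0=1$.
- *Step 4:* Let $\hat g$ be the regression function of $P'$. If a cube is empty or Step 3 fails, let $\hat g=0$.

For measurability, Step 3 takes the first suitable member of a fixed sequence of models whose moment vectors are dense among those of $\mathcal P(\rho_0)$.

The first result shows that models with close moments have close regression functions.

**Theorem 1** *There are constants $C_0,C$ with the following property. Let $J\ge2$ and $C_0^Jw\le H\le1$. Suppose that $P,P'$ satisfy **A1–A4** and that*
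$$|\mu_{I,\alpha,j}(P)-\mu_{I,\alpha,j}(P')|\le3\Delta j^{j/2}$$
*for all indices in Step 2. Let $b=\rho\sigma$ belong to the model with the smaller $\tau$. Then*
$$\|g-g'\|_\infty\le C\left(|b|+H^s+\sqrt\Delta\right). \tag{2.3}$$
*If $b\ne0$, then also, for every $2\le j\le J$,*
$$\|g-g'\|_\infty\le C^j\left(|b|\,j^{-j/2}+H^s+\Delta|b|^{1-j}\right). \tag{2.4}$$

The appendix contains the proof. In (2.4), the first term is the shift that can be concealed from $j$ moments, and the last is the cost of estimating them.

## 3 Rates of Convergence

We first check that Theorem 1 applies to the true and fitted models. Suppose that $J\to\infty$, $J\le L$ and $nw^k\ge n^c$. By Chernoff's bound, every cube contains at least $cnw^k$ observations, except with probability $O(1/n)$. Condition on the counts and put $p=\lceil\ell^2\rceil$.

By (2.1), $\|\mathbf u^\alpha y^j\|_p\le(Cjp)^{j/2}$. For $N$ iid variables, the Marcinkiewicz–Zygmund inequality gives $\|\bar\xi-\mathbb E\xi\|_p\le C\sqrt{p/N}\,\|\xi\|_p$. So for large $n$,
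$$\|\hat\mu_{I,\alpha,j}-\mu_{I,\alpha,j}(P)\|_p\le\ell^{2J}j^{j/2}(nw^k)^{-1/2}.$$
By Markov's inequality, this error exceeds $\Delta j^{j/2}$ with probability at most $n^{-\ell}$. There are at most $n(CL)^{k+1}$ such errors.

Hence, with probability $1-O(1/n)$ uniformly in $P$, Step 3 succeeds and $P,P'$ satisfy the moment condition of Theorem 1. The exceptional event adds only $O(1/n)$ to the risk, since $|\hat g-g|\le2B$.

**Theorem 2** *Under **A1–A4**, with $\rho$ unrestricted,*
$$R_n(0)=\exp\{-\Lambda+O(\nu)\}.$$
*The estimator of Section 2 attains this bound for $\mathbb E\|\hat g-g\|_\infty$.*

*proof:* The lower bound is in Theorem 4. For the upper bound take
$$J=\lceil4\nu\rceil,\qquad H=e^{-2\Lambda/s},\qquad 1/w=\lceil e^{\Lambda}/H\rceil .$$
Then $C_0^Jw\le H$ for large $n$, and $\log(1/\Delta)=L/2-O(\nu^2)$.

Write $|b|=e^{-\theta}$. If $\theta\ge\Lambda$, including the case $b=0$, then (2.3) gives the result.

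Otherwise put $\Theta=\log(1/\Delta)-2\Lambda=L/2-O(\nu^2)$, and apply (2.4) with $j=\min(J,\lfloor\Theta/\theta\rfloor)$. Since $\Theta/\Lambda\sim\nu/\sqrt2$, we have $\nu/2\le j\le J$ for large $n$. The factor $C^j$ is $e^{O(\nu)}$, and the last two terms of (2.4) are each at most $e^{-2\Lambda}$.

It remains to bound $|b|j^{-j/2}$. If $j=J$, then $\frac j2\log j\ge2\nu\log\nu\ge\Lambda$ for large $n$. If $j<J$, then $\theta>\Theta/(j+1)=L/(2j)-O(\nu)$. In that case
$$\theta+\frac j2\log j\ \ge\ \frac L{2j}+\frac j2\log\nu-O(\nu)\ \ge\ \Lambda-O(\nu),$$
by the inequality of arithmetic and geometric means. □

Polynomial rates return once very weak correlation is excluded.

**Theorem 3** *Fix $c_0\in(0,1)$ and $\gamma\ge0$. Under **A1–A4**,*
$$R_n(c_0L^{-\gamma})=n^{-\beta+o(1)},\qquad\text{where }\ \beta=\frac{s}{(2+4\gamma)s+k}.$$
*The estimator of Section 2 attains this bound for $\mathbb E\|\hat g-g\|_\infty$.*

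*proof:* The lower bound is in Theorem 4. For the upper bound take
$$J=\lceil2\beta L/\ell\rceil,\qquad H=n^{-\beta/s},\qquad 1/w=\lceil\ell^J/H\rceil .$$
Both $C^J$ and $\ell^J$ are $n^{o(1)}$, and $C_0^Jw\le H$ for large $n$. Since $1-k\beta/s=(2+4\gamma)\beta$, we have
$$J^{-J/2}=n^{-\beta+o(1)},\qquad\Delta=n^{-(1+2\gamma)\beta+o(1)} .$$
Both models in Theorem 1 have $|b|\ge c_0\sigma_0L^{-\gamma}$, so $|b|^{-J}\le n^{2\gamma\beta+o(1)}$. Now apply (2.4) with $j=J$. □

At $\gamma=0$, $\beta$ is Stone's (1982) exponent for an untruncated sample. It is reached although the index may vary with $\mathbf x$ arbitrarily roughly.

## 4 Limits to Performance

We now construct a change in the law of $q$ that conceals a shift in $g$. Let $F_0$ be the uniform distribution function on $[-M,M]$.

**Lemma 1** *There are constants $C_1,C_2\geq 1$ and $b_0>0$ with the following property. Let $J\ge1$ and $0\le t\le t_J=(C_1J)^{-J/2}$. There is a distribution function $F_t$, continuous in $t$, with density at least $1/(4M)$ on its support $[-M,M]$. If $-q\sim F_t$, $\sigma=1$, $\rho=b$ and $g=bt$, then:*

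- *i. a unit is recorded with probability $1/2$;*
- *ii. the first $J$ moments of the law $Q_t$ of a recorded $y$ do not depend on $t$;*
- *iii. if $0<b\le b_0$, then $\chi^2(Q_t\|Q_0)\le t^2(C_2b)^{2J}$.*

*proof:* Let $V_0$ have density $2\phi F_0$. Put $d_j=\mathbb E(V_0-t)^j-\mathbb EV_0^j$. Then $d_0=0$ and $|d_j|\le t(Cj)^{j/2}$.

Let $p_i(z)=\sum_jp_{ij}z^j$ be the orthonormal polynomials for the weight $M^2-z^2$ on $[-M,M]$. These are rescaled Gegenbauer polynomials, and their three-term recurrence gives $\sum_j|p_{ij}|\le C^{i+1}$. Define
$$T_t(z)=1(|z|\le M)\,(M^2-z^2)\sum_{i=0}^Jp_i(z)\sum_{j=0}^ip_{ij}d_j .$$
By orthonormality, $\int z^jT_t(z)\,dz=d_j$ for $j\le J$. On $[-M,M]$ we have $|T_t|+|T_t'|\le t(CJ)^{J/2}$.

Set $F_t=F_0+T_t/(2\phi)$. Since $T_t(\pm M)=0$, this is a distribution function with the stated density bound when $C_1$ is large.

A unit with $v=z$ is recorded with probability $F_t(z)$. We have $\int\phi F_t=1/2+d_0/2=1/2$, which proves (i).

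The recorded $v$, which we call $V_t$, has density $2\phi F_0+T_t$. Its first $J$ moments are those of $V_0-t$. Since $y=b(V_t+t)+\tau Z$, this proves (ii).

For (iii), let $\xi_t=V_t+t-\mathbb EV_0$ and $e_j=\mathbb E\xi_t^j-\mathbb E\xi_0^j$. Then $e_j=0$ for $j\le J$. For $j>J$,
$$|e_j|\le\left|\mathbb E(\xi_0+t)^j-\mathbb E\xi_0^j\right|+C^j\sup|T_t|\le t(Cj)^{j/2}.$$
Let $f_t$ be the density of $b\xi_t+\tau Z$, and $\phi_\tau$ that of $\tau Z$. Since $\mathbb E\xi_0=0$, Jensen's inequality gives $f_0\ge c\phi_\tau$ for $b\le1/2$.

Now use the identity $\int\phi_\tau(y-a)\phi_\tau(y-a')/\phi_\tau(y)\,dy=e^{aa'/\tau^2}$ and expand the exponential. The expansion is justified for small $b$ because the $\xi_t$ are uniformly sub-Gaussian. We obtain
$$\chi^2(Q_t\|Q_0)\le C\int\frac{(f_t-f_0)^2}{\phi_\tau}=C\sum_{j>J}\frac{(b/\tau)^{2j}e_j^2}{j!}\le Ct^2\sum_{j>J}(Cb^2)^j .$$
This proves (iii). □

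Part (ii) holds for every $\rho\ne0$. Thus the conditional mean that Levy inverts does not identify $g$ under (1.2), and neither does any fixed number of conditional moments.

**Theorem 4** *The lower bounds in Theorems 2 and 3 hold. They remain true if $\mathbf x$ is uniform, $\sigma=1$, and $\rho$ is a suitable known value, which may depend on $n$. They also remain true under either or both of the following changes:*

- *i. $q$ is required to be a continuous non-random function of $\mathbf x$;*
- *ii. the data are $n$ population units, with $\mathbf x$ and the selection indicator always seen, and $y$ seen for the selected units.*

*The bound in Theorem 2 holds even if $g$ is known to be constant.*

*proof:* In every model below, $\mathbf x$ is uniform, $\sigma=1$ and $\rho=b$. The selection probability is $1/2$ at each $\mathbf x$. So $\mathbf x$ is also uniform in the truncated sample, and change (ii) only halves the divergence per observation.

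*Unrestricted correlation.* Take
$$J=\left\lceil\sqrt{L/\log\nu}\right\rceil,\qquad b=C_2^{-1}e^{-L/(2J)}.$$
Compare the models of Lemma 1 at $t=0$ and $t=t_J$, with $q$ independent of $\mathbf x$. One observation has $\chi^2$ divergence at most $t_J^2/n$, so the total variation distance between the two samples tends to zero.

The regression functions are the constants $0$ and $bt_J$. Since $J\asymp\nu$, Le Cam's two-point bound gives a risk of at least
$$cbt_J=\exp\left\{-\frac L{2J}-\frac J2\log J-O(J)\right\}=\exp\{-\Lambda-O(\nu)\}.$$

*Correlation bounded below.* Suppose first that $\gamma>0$. Fix $\eta>0$ and take
$$b=c_0L^{-\gamma},\qquad J=\lceil2\beta L/\ell\rceil,\qquad t=n^{-\beta-\eta},\qquad 1/w=\lceil n^{\beta/s}\rceil .$$
For large $n$ we have $b\le b_0$ and $t\le t_J$.

Let $\psi\not\equiv0$ be a smooth function with values in $[0,1]$, supported inside $(-1/2,1/2)^k$. For each choice of $\omega_I\in\{0,1\}$, indexed by the cubes of side $w$, put
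$$t(\mathbf x)=t\sum_I\omega_I\,\psi\left(\frac{\mathbf x-\mathbf x_I}{w}\right),\qquad g(\mathbf x)=b\,t(\mathbf x).$$
Let $-q$ have distribution function $F_{t(\mathbf x)}$ given $\mathbf x$. Since $t/w^s\to0$, **A1** holds for large $n$.

By Lemma 1, changing one $\omega_I$ from zero to one gives a Kullback–Leibler divergence between samples of at most
$$nw^kt^2(C_2b)^{2J}=n^{(2+4\gamma)\beta-2\beta-2\eta-4\gamma\beta+o(1)}\to0 .$$
Assouad's lemma (Tsybakov 2009, Theorem 2.12) then shows that every estimator of $(\omega_I)$ errs, on average, on a fixed fraction of the cubes. The average absolute error is therefore at least $cbt$. As $\eta$ is arbitrary, the bound follows.

If $\gamma=0$, use the same regression functions with $b=c_0$, and keep $-q\sim F_0$. Conditioning on $V$ in (2.1) bounds the divergence between neighbors by $nw^k(bt)^2/(2\tau^2)\to0$. The conclusion is the same.

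*A non-random index.* Fix $n$. We may assume $|\hat g|\le B$. Each of the finitely many models above can be written as $q=-F^{-1}_{t(\mathbf x)}(U)$, with $U$ uniform and independent of $\mathbf x$.

Divide $[0,1]^k$ into $m^k$ cells. Draw one independent value of $U$ for each cell, and use it for all $\mathbf x$ in that cell. Multiply the resulting function by a continuous cutoff that vanishes on the cell boundaries and equals one outside a set of measure $1/m$. This defines a prior on continuous functions $q(\mathbf x)$ bounded by $M$.

The selection probability is at least $\Phi(-M)$, so the number of population units needed to produce the sample is tight, uniformly in $m$. As $m\to\infty$, with probability tending to one, these units lie in distinct cells and at points where the cutoff equals one. On that event the sample can be coupled to agree with the original one.

The Bayes risks therefore converge to those used above, which proves (i). □

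## 5 Conclusion and Extensions

With normal errors and a bounded selection index, Levy's known threshold is not needed for consistency. If the error correlation is bounded away from zero, it is not needed for Stone's exponent either. With an unrestricted correlation the best possible rate falls to (1.3). Further smoothness of $g$, knowledge of the error distribution, and the regressors of the missing units do not change that expression.

Several questions remain. We have treated only normal errors, whereas Levy allows other parametric families. We have not determined the $O(\nu)$ term in Theorem 2 or the factor $n^{o(1)}$ in Theorem 3. We make no claim that Step 3 can be computed efficiently. Finally, the lower bounds use indices with no common modulus of continuity, and it would be interesting to know how the rates improve when $q$ is a Hölder function of $\mathbf x$.

## Appendix

Two lemmas precede the proof of Theorem 1. Write $\lambda=\phi/\Phi$ and $m_j=\int_0^\infty z^j\phi(z)\,dz$. Then $m_{j+1}=jm_{j-1}$ and $(cj)^{j/2}\le m_j\le(Cj)^{j/2}$ for $j\geq1$.

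**Lemma 2** *Let $V$ have density (2.2), and put $W=\int\Phi(q)^{-1}\pi(dq)\in[1,1/\Phi(-M)]$. Then $|\mathbb EV^j-Wm_j|\le WM^j$. For every polynomial $f$,*
$$\mathbb E[Vf(V)-f'(V)]=\int f(-q)\lambda(q)\,\pi(dq). \tag{A.1}$$

*proof:* The density (2.2) equals $W\phi(z)1(z>0)$ outside $[-M,M]$. Inside that interval the two differ by at most $W\phi$. This gives the first claim.

Integration by parts gives $\int_{-q}^\infty(zf-f')\phi\,dz=f(-q)\phi(q)$. Dividing by $\Phi(q)$ and integrating over $\pi$ gives (A.1). □

**Lemma 3** *Let $V,V'$ have laws in $\mathcal V$. Let $U=t+aV'+\sqrt\omega Z$, where $Z$ is standard normal and independent of $V'$, and where $|t|,|a|\le K$ and $0\le\omega\le K$. Suppose that*
$$|\mathbb EU^j-\mathbb EV^j|\le\zeta(Kj)^{j/2}\qquad\text{for }1\le j\le J.$$
*Then $|t|\le C^J(J^{-J/2}+\zeta)$, where $C$ depends only on $K$ and $M$.*

*proof:* Since $|t|\le K$, we may assume that $J$ is large and $\zeta$ is small. Let $\pi,\pi'$ be the mixing laws of $V,V'$.

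*Step 1: $\omega$ is small and $a$ is not.* Consider any sequence of instances with $J\to\infty$ and $\zeta\to0$. Along a subsequence, $t,a,\omega$ converge and $\pi,\pi'$ converge weakly. Each moment is continuous under this convergence.

The limiting $U$ and $V$ have equal moments and finite moment generating functions, so they have the same law. Since $V\ge-M$, the limit of $\omega$ is zero. Then $a^2=\operatorname{Var}V/\operatorname{Var}V'\ge c$ in the limit.

Thus there is $a_0>0$, depending only on $M$, such that $|a|\ge a_0$ for large $J$ and small $\zeta$. Also $p=\omega+1/J$ may be assumed smaller than any given constant.

*Step 2: comparing the Stein identities.* Put $\kappa=a^2+\omega-1$. Apply (A.1) to $V'$, and normal integration by parts to $Z$. This gives
$$\mathbb EU^{j+1}-j\mathbb EU^{j-1}=t\,\mathbb EU^j+\kappa j\,\mathbb EU^{j-1}+aG_j,$$
where
$$G_j=\int\mathbb E(t-aq+\sqrt\omega Z)^j\,\lambda(q)\,\pi'(dq).$$
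For $1\le j<J$, replace the moments of $U$ by those of $V$, at a cost of $\zeta(Cj)^{j/2}$. By (A.1), the left side is then at most $C^j$ in absolute value. With $A_j=tm_j+\kappa m_{j+1}$, Lemma 2 yields
$$|WA_j+aG_j|\le C^j+\zeta(Cj)^{j/2}. \tag{A.2}$$

The function $\lambda$ is bounded above and away from zero on $[-M,M]$. Therefore
$$|G_j|\le\{C(1+\omega j)\}^{j/2}\ \text{ for all }j,\qquad G_j\ge(c\omega j)^{j/2}\ \text{ for even }j. \tag{A.3}$$
The second bound holds because every term in the binomial expansion of $\mathbb E(t-aq+\sqrt\omega Z)^j$ is non-negative when $j$ is even.

*Step 3: the highest moments control $t$ and $\kappa$.* The recursion for $m_j$ gives
$$A_j-jA_{j-2}=-t\,m_{j-2},\qquad A_j-(j-1)A_{j-2}=\kappa\,m_{j-1}.$$
Take $j=J-1$, and bound $A_{J-1}$ and $A_{J-3}$ by (A.2) and (A.3). Absorbing powers of $J$ into $C^J$, we find
$$S:=|t|+|\kappa|\le C^J(p^{J/2}+\zeta). \tag{A.4}$$

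*Step 4: a middle moment controls $\omega$.* Let $i$ be the largest even integer not exceeding $J/2$, so that $2\le J/i\le3$. We have $|A_i|\le S(Ci)^{i/2}$. Hence (A.2) and (A.3) give
$$a_0(c\omega i)^{i/2}\le C^i+(S+\zeta)(Ci)^{i/2}.$$
Raise this to the power $2/i$ and insert (A.4). Since $p,\zeta\le1$,
$$p\le C_3\left(1/J+p^2+\zeta^{4/J}\right),$$
where $C_3$ depends only on $K$ and $M$.

By Step 1 we may assume $p\le1/(2C_3)$. Then $p\le2C_3(1/J+\zeta^{4/J})$. Returning to (A.4), we get $|t|\le C^J(J^{-J/2}+\zeta^2+\zeta)$, which proves the lemma. □

### A.1 Proof of Theorem 1

*proof:* Label the models so that $\tau\le\tau'$. Put $D=g'-g$. Choose $\mathbf x_*$ with $|D(\mathbf x_*)|=\|D\|_\infty$, and a cube $I$ of the partition whose closure contains it. Write $D_*=D(\mathbf x_*)$.

Enclose $I$ in a cube of side $H$ inside $[0,1]^k$. On that cube, $D$ is within $CH^s$ of a polynomial of degree less than $s$. By equivalence of norms on such polynomials, its gradient is at most $C(|D_*|+H^s)/H$. So the oscillation of $D$ on $I$ is at most
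$$\delta=C\left(\frac wH|D_*|+H^s\right).$$

Let $T$ be the Taylor polynomial of $g$ at $\mathbf x_I$, of degree $\lceil s\rceil-1$. Condition on $\mathbf x\in I$. By (2.1), $y-T(\mathbf x)$ has the law of $X+\tau Z_0$ under $P$, and of $X'+\tau Z_0$ under $P'$, where
$$X=e+bV,\qquad X'=D_*+e'+b'V'+\sqrt{\tau'^2-\tau^2}\,Z .$$
Here $Z_0$ and $Z$ are standard normal and independent of each other and of the remaining variables. The laws of $V,V'$ belong to $\mathcal V$. After enlarging the constant in $\delta$, we have $|e|,|e'|\le\delta$.

As a polynomial in $\mathbf u$, $T$ has bounded coefficients. Expanding $(y-T)^i$ shows that its means under the two models differ by at most $\Delta(Ci)^{i/2}$ for $1\le i\le J$. The common normal term is removed by the Hermite identity
$$\mathbb EX^i=\sum_{r\le i/2}\binom i{2r}(2r-1)!!\,(-\tau^2)^r\,\mathbb E(X+\tau Z_0)^{i-2r}.$$
Since $(2r-1)!!\le i^r$ and $\tau\le1$, we obtain
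$$|\mathbb EX^i-\mathbb EX'^i|\le\Delta(Ci)^{i/2},\qquad1\le i\le J. \tag{A.5}$$

Take $i=2$. Then $\|X'-e'\|_2\le C(|b|+\delta+\sqrt\Delta)$. The variable $X'-e'$ has variance $b'^2\operatorname{Var}V'+\tau'^2-\tau^2$ and mean $D_*+b'\mathbb EV'$. Since $\operatorname{Var}V'\ge c$, it follows that
$$|D_*|+|b'|+\sqrt{\tau'^2-\tau^2}\le C\left(|b|+\delta+\sqrt\Delta\right). \tag{A.6}$$

Now let $b\ne0$ and $2\le j\le J$. We claim that
$$|D_*|\le C^j\left(|b|\,j^{-j/2}+\delta+\Delta|b|^{1-j}\right). \tag{A.7}$$

Suppose first that $\delta>|b|$ or $\Delta>|b|^j$. Then $|b|\le\delta+\Delta|b|^{1-j}$. Also $\sqrt\Delta\le|b|+\Delta/|b|$ and $|b|\le1$. So (A.7) follows from (A.6).

Otherwise $\delta\le|b|$ and $\Delta\le b^2$. By (A.6), the three numbers
$$t=D_*/b,\qquad a=b'/b,\qquad\omega=(\tau'^2-\tau^2)/b^2$$
are bounded by a constant. Divide (A.5) by $|b|^i$. By the mean value theorem, deleting $e/b$ and $e'/b$ changes the $i$th moments by at most $(\delta/|b|)(Ci)^{i/2}$.

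Lemma 3 therefore applies with $j$ moments and $\zeta=\delta/|b|+\Delta|b|^{-j}$. Multiplying its conclusion by $|b|$ gives (A.7).

Finally, $w/H\le C_0^{-J}$. For large $C_0$, the part of $\delta$ that is proportional to $|D_*|$ can be moved to the left side of (A.6) and (A.7). This gives (2.3) and (2.4). □
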